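\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nest}{n_{\mathrm{est}}}
\newcommand{\nmse}{n_{\mathrm{mse}}}
\newcommand{\ngof}{n_{\mathrm{gof}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\rad}{rad}
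\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{\textbf{A Square-Root Law for Testing and Learning in Convex Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many statistical models, checking a proposed distribution takes about the
square root of the number of observations needed to learn one. We determine how
much larger the advantage of testing can be when the model is an arbitrary convex
class. Suppose that every member of the class can be tested at accuracy $\eps$
with $n$ observations. In the Gaussian sequence model, $O(\eps^2n^2)$ observations
then suffice for estimation, whatever the dimension. This was previously known
only for orthosymmetric sets, and in general only up to a logarithmic factor in
the dimension. The same bound holds in $L^2$ for convex classes of densities that
are bounded above and below. For convex classes of distributions on $D$ points,
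$O(\eps n^2\log D)$ observations suffice in total variation, and we construct
classes for which this is sharp, logarithm included. The bounds extend to
likelihood-free testing. All of them come from one procedure, which turns any
family of tests into a learning algorithm.
\end{abstract}

\section{Introduction}\label{sec:introduction}

How much easier is it to check a model than to learn one? If every candidate
distribution can be checked on a small sample, must the true distribution be
learnable from a moderate one? The standard examples give a consistent answer.
Learning a distribution on $D$ points to total variation error $\eps$ takes on the
order of $D/\eps^2$ observations, whereas testing whether it equals a given
distribution takes $\sqrt D/\eps^2$ \citep{Paninski2008,Valiant2017}. The same two
rates govern a Gaussian mean in $D$ dimensions, and they reappear for smoothness
classes once $D$ is replaced by an effective dimension \citep{Ingster2003}.
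\citet{Gerber2024} observed that these cases share the relation
\begin{equation}\label{eq:law}
    \nest(\eps)\asymp\eps^2\,\ngof(\eps)^2
\end{equation}
between the sample complexities of estimation and of goodness-of-fit testing. The
relation makes no reference to the model, so it is natural to ask which models
obey it.

The question matters because estimation is much better understood than testing.
Estimation rates can usually be read from metric entropy
\citep{Birge1983,Yang1999}, while lower bounds for testing tend to need a new
construction for each class. \citet{Jia2025} take up the question in the Gaussian
sequence model with a convex set of means. Building on \citet{Baraud2002}, they
show that the direction $\gtrsim$ in \eqref{eq:law} can fail. They prove the
direction $\lesssim$, which is the one that yields lower bounds for testing, under
two restrictions. The set must be \emph{orthosymmetric}, that is, invariant under
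every change of coordinate signs, and the bound loses a logarithmic factor in the
dimension. The logarithm is known to be unnecessary when the set is also
quadratically convex \citep{Donoho1990,Neykov2023}. To our knowledge, the
inequality has remained open for general convex sets of means and for general
convex classes of distributions.

The difficulty is that a general convex class has no preferred coordinates. The
argument of \citet{Jia2025} extracts a hard testing problem from coordinatewise
soft thresholding, and it has no evident counterpart for a nuclear-norm ball, a
class of monotone functions, or a family of mixtures. There is also a real
obstruction. A null hypothesis at the apex of a circular cone can be tested at a
cost that does not depend on the dimension \citep{Wei2019}, so the inequality
cannot hold for each null separately.

Our approach is to build an estimator from the tests. Suppose that the current
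estimate $q$ is far from the truth $p$, and that a test detects this with $n$
observations. The test defines a bet against $q$ whose expected logarithmic return
is a positive constant. When the observations are revealed one at a time, the bet
becomes a sequence of $n$ forecasts. Their average is closer to $p$ than $q$ is,
by about $1/n$ in Kullback--Leibler divergence. Convexity lets us project this
average onto the class without losing the gain, and then the step can be repeated.
An initial divergence $R$ is therefore used up after about $nR$ steps, or $n^2R$
observations. A localization argument reduces $R$ to the divergence across a set
of diameter $O(\eps)$.

This gives three main results. First, in the Gaussian sequence model, the
direction $\lesssim$ in \eqref{eq:law} holds with a universal constant for every
compact convex set when the null is the worst one in the set. If the set is
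centrally symmetric, the null can be fixed at the origin
(Theorem~\ref{thm:gaussian}). Second, for convex classes of bounded densities,
learning is at most quadratically harder than testing under any loss, with a
factor given by the information radius of the class (Theorem~\ref{thm:density}).
Third, among convex classes on $D$ points that can be tested in total variation
with $n$ observations, the largest learning complexity is of exact order
$\eps n^2\log D$, provided that $\eps n$ exceeds a constant and $D$ exceeds a fixed
power of it (Corollary~\ref{cor:exact}). Thus the logarithm can be removed for
Gaussian means and cannot be removed for discrete distributions.

The procedure draws on several earlier ideas. That learning yields testing is a
basic fact of property testing \citep{Goldreich1998}. Reductions in the opposite
direction go back to the conversion of distinguishers into predictors by
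\citet{Yao1982}. \citet{Vadhan2017} and \citet{Kothari2018} combine that
conversion with boosting to turn refutation algorithms into classifiers at
polynomial cost. \citet{Trevisan2009} and \citet{VadhanZheng2013} fit
distributions against distinguishers by iterative updates, the latter with
Kullback--Leibler projections. The reading of a test as a bet follows
\citet{Shafer2021}, and the martingale of a fixed-sample test is used by
\citet{Koning2025}. The averaging of forecasts is due to \citet{Barron1987}, the
projection inequality to \citet{Csiszar1975}, and our Gaussian forecast is the
drift of \citet{Follmer1985}; see also \citet{Lehec2013}. The product $n^2\log D$
also arises, by a related use of the chain rule, in finite de Finetti theorems
\citep{Berta2024}. What we add is a combination of these tools that loses only a
constant factor, its localization, and a matching lower bound.

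Section~\ref{sec:framework} defines the models and the statistical tasks.
Section~\ref{sec:learning} describes the learning procedure.
Section~\ref{sec:bounds} states the sample complexity bounds and their sharpness,
and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{General framework}\label{sec:framework}

\paragraph{Notation.}
The letters $c$ and $C$ denote positive universal constants that may change from
line to line, and $C_\kappa$ depends only on $\kappa$. We write $\KL$ for the
Kullback--Leibler divergence, $\TV$ for the total variation distance, and $p^m$
for the law of a sample of size $m$ from $p$. Logarithms are natural unless
indicated, and $[k]=\{1,\ldots,k\}$. Estimators may be randomized, and tests take
values in $[0,1]$.

\subsection{Convex models}\label{subsec:models}

We consider two models.

\medskip\noindent\textit{The density model.}
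Let $(\Xc,\mu)$ be a probability space. The class $\Pc$ is a nonempty convex set
of probability densities that is closed in $L^1(\mu)$, and its members are bounded
by some finite $B$. The loss is any symmetric function
$d\colon\Pc\times\Pc\to[0,\infty)$. We call $d$ an \emph{integral probability
metric} if
\[
    d(p,q)=\sup_{f\in\mathcal F}\Bigl|\int f\,(p-q)\,d\mu\Bigr|
\]
for some $\mathcal F\subset L^1(\mu)$. Total variation, the $L^2(\mu)$ distance,
and the maximum mean discrepancy of a bounded kernel are of this form.

\medskip\noindent\textit{The Gaussian model.}
The class $\Pc$ is a nonempty compact convex set of mean vectors in $\ell_2$, and
the loss is $d(p,q)=\|p-q\|$. One observation is $p$ plus independent standard
Gaussian noise in each coordinate. By sufficiency, a sample of size $m$ can be
identified with its sum, so that $p^m=N(mp,mI)$. We use this formula for every
real $m\geq0$, and we write $\KL(p\|q)=\frac12\|p-q\|^2$. By adding an independent
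Brownian bridge, the statistician can turn a sample of size $m$ into a path
\[
    Z_u=up+B_u,\qquad 0\leq u\leq m,
\]
where $B$ is a standard Brownian motion. In particular, a sample can be split into
independent samples of any sizes with the same total. The model is
\emph{finite-dimensional} if $\ell_2$ is replaced by $\R^D$.

\medskip
In either model, the \emph{information radius} of a nonempty set $\Cc\subset\Pc$
is
\[
    \rad(\Cc)=\inf_{s}\,\sup_{p\in\Cc}\KL(p\|s),
\]
where $s$ ranges over all densities or all mean vectors. Its local version is
\[
    R(r)=\sup\{\rad(\Cc):\ \emptyset\neq\Cc\subset\Pc,\ \diam_d(\Cc)\leq r\}.
\]
In the density model, the choice $s\equiv1$ gives $\rad(\Pc)\leq\log B$.

\subsection{Examples}\label{subsec:examples}

\begin{example}[Structured means]\label{ex:means}
Nuclear-norm balls of matrices and symmetric convex hulls of finite dictionaries
are centrally symmetric, but in general they are not orthosymmetric. Bounded
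monotone or convex regression functions on a fixed design form convex sets that
need not be centrally symmetric. All of these are Gaussian models in the sense
above.
\end{example}

\begin{example}[Finite domains]\label{ex:finite}
Every closed convex class of distributions on $D$ points is a density model, with
$\mu$ uniform and $B=D$. This covers mixtures of any finite family of
distributions, and classes defined by moment or order constraints.
\end{example}

\begin{example}[Binary regression]\label{ex:regression}
Let a feature $W$ have a known law $\nu$, and let a label $Y\in\{-1,1\}$ satisfy
$\E[Y\,|\,W]=f(W)$. Suppose that $f$ lies in a convex, $L^1(\nu)$-closed class of
functions with values in $[-1,1]$. The pair $(W,Y)$ has density $1+yf(w)$ with
respect to the product of $\nu$ and the uniform law on the labels. Hence $B=2$,
whatever the feature space.
\end{example}

\subsection{Estimation and testing}\label{subsec:tasks}

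Fix $\eps>0$. The \emph{estimation complexity} $\nest(\eps)$ is the least integer
$N\geq0$ for which some estimator based on $N$ observations satisfies
$\Pr_p(d(p,\widehat p)>\eps)\leq1/4$ for all $p\in\Pc$. In the Gaussian model we
follow \citet{Jia2025} and use $\nmse(\eps)$, defined in the same way by the
requirement $\E_p\|\widehat p-p\|^2\leq\eps^2$.

The \emph{goodness-of-fit complexity} $\ngof(\eps)$ is the least integer $n\geq1$
such that every $q\in\Pc$ has a test $\phi_q$ with
\[
    \E_{q^n}\phi_q\leq\tfrac14,
    \qquad
    \E_{p^n}\phi_q\geq\tfrac34
    \quad\text{for all }p\in\Pc\text{ with }d(p,q)\geq\eps.
\]
In the Gaussian model with $0\in\Pc$, we write $\ngof^0(\eps)$ when a test is
required only for $q=0$.

In \emph{likelihood-free testing} \citep{Gerber2024}, one receives $n$
observations from each of two unknown members of $\Pc$ and must decide which of
them produced $m$ further observations. A pair $(n,m)$ of positive integers is
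\emph{feasible} if there is a test $\psi$ such that
\[
    \E_{p^n\otimes q^n\otimes p^m}\psi\geq\tfrac34,
    \qquad
    \E_{p^n\otimes q^n\otimes q^m}\psi\leq\tfrac14
    \quad\text{for all }p,q\in\Pc\text{ with }d(p,q)\geq\eps.
\]
To state results for both tasks at once, set
\begin{equation}\label{eq:T}
    \Tc(\eps)=\min\Bigl\{\ngof(\eps)^2,\
    \min_{(n,m)\text{ feasible}}n\min\{n,m\}\Bigr\}.
\end{equation}
We assume throughout that $\Tc(\eps)$ is finite. A reader interested only in
goodness of fit may replace $\Tc(\eps)$ by $\ngof(\eps)^2$ in every bound. The
learning procedure uses the two kinds of test through one common property.

\begin{definition}[Auditor]\label{def:auditor}
Let $a\geq0$ and $m>0$. An \emph{$(a,m)$-auditor} at radius $\eps$ with advantage
$\gamma$ is a family of tests $\phi_q(x,z)$, $q\in\Pc$, where $x$ and $z$ are
samples of sizes $a$ and $m$, such that
\[
    \Delta(p,q):=\E_{p^a\otimes p^m}\phi_q-\E_{p^a\otimes q^m}\phi_q\geq\gamma
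    \quad\text{for all }p,q\in\Pc\text{ with }d(p,q)\geq\eps.
\]
\end{definition}

\noindent The sample $x$ always comes from the truth and serves as training data.
Only $z$ is compared with the candidate $q$.

\begin{lemma}[Tests yield auditors]\label{lem:auditor}
In either model, there is an $(a,m)$-auditor at radius $\eps$ with advantage
$1/4$, with integers $a\geq0$ and $m\geq1$ such that $(a+m)m\leq2\Tc(\eps)$.
\end{lemma}

\noindent The proof is given in Appendix~\ref{app:framework}.

\section{Learning from tests}\label{sec:learning}

Throughout this section, the model is the density model or the finite-dimensional
Gaussian model. We first convert one bet into an improved estimate and then
iterate the conversion.

\subsection{One-step improvement}\label{subsec:onestep}

A \emph{bet against $q$} is a measurable function $e$ of a sample of size $m$,
with values in $[\frac12,\frac32]$ and with $\E_{q^m}e=1$. Given a sample $Z$ of
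size $m$, we define an update $U(q,e;Z)$ as follows.

In the density model, let $h_j(z_1,\ldots,z_j)$ be the integral of $e$ over its
last $m-j$ arguments under $q^{m-j}$. Thus $h_0=1$ and $h_m=e$. Put
\begin{equation}\label{eq:update_density}
    s_j(x)=q(x)\,
    \frac{h_j(Z_1,\ldots,Z_{j-1},x)}{h_{j-1}(Z_1,\ldots,Z_{j-1})},
    \qquad
    U(q,e;Z)=\frac1m\sum_{j=1}^ms_j.
\end{equation}
The density $s_j$ is the forecast of the $j$th observation under the joint law
$e\cdot q^m$.

In the Gaussian model, let $h(u,w)=\E\,e(mq+w+\sqrt{m-u}\,G)$ for $0\leq u<m$,
where $G$ is a standard Gaussian vector. Regard $Z$ as a path and put
\begin{equation}\label{eq:update_gaussian}
    V_u=\nabla_w\log h(u,Z_u-uq),
    \qquad
    U(q,e;Z)=q+\frac1m\int_0^mV_u\,du.
\end{equation}
Here $e(Z)$ means $e(Z_m)$.

\begin{lemma}[One-step improvement]\label{lem:onestep}
Let $p,q\in\Pc$ satisfy $\KL(p\|q)<\infty$, let $e$ be a bet against $q$, and let
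$Z\sim p^m$. Then
\[
    \E\,\KL\bigl(p\,\|\,U(q,e;Z)\bigr)\leq\KL(p\|q)-\frac1m\,\E\log e(Z).
\]
\end{lemma}

\noindent The update does not depend on $p$, and it need not belong to $\Pc$. For a
closed convex set $\Cc\subset\Pc$, let $\Pi_\Cc s$ be the minimizer of
$\KL(\cdot\|s)$ over $\Cc$. It satisfies
\begin{equation}\label{eq:projection}
    \KL(p\|\Pi_\Cc s)\leq\KL(p\|s)\qquad\text{for all }p\in\Cc;
\end{equation}
see Appendix~\ref{app:prelims}. The projection therefore returns the estimate to
the class, where a test is again available, at no cost in divergence.

\subsection{The learning procedure}\label{subsec:procedure}

Fix an $(a,m)$-auditor, a closed convex set $\Cc\subset\Pc$, a starting point
$q_1\in\Cc$, and a stake $\eta\in(0,\frac12]$. For $t=1,\ldots,T$, perform the
following steps.
\begin{enumerate}
\item Center the test at the current estimate:
$g_t(x,z)=\phi_{q_t}(x,z)-\E_{Y\sim q_t^m}\phi_{q_t}(x,Y)$.
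\item Draw fresh independent samples $X',Z',X,Z$ of sizes $a,m,a,m$, and form the
bet
\begin{equation}\label{eq:bet}
    e_t(z)=1+\eta\,g_t(X',Z')\,g_t(X,z).
\end{equation}
\item Set $q_{t+1}=\Pi_\Cc\,U(q_t,e_t;Z)$.
\end{enumerate}
The output is chosen uniformly from $q_1,\ldots,q_T$. The auditor promises nothing
when $q_t$ is already close to $p$, and $\Delta(p,q_t)$ may then be negative. The
factor $g_t(X',Z')$ handles this case, because it makes the expected return of the
bet equal to $\eta\Delta(p,q_t)^2$.

\begin{proposition}[Learning from an auditor]\label{prop:learner}
Suppose that there is an $(a,m)$-auditor at radius $\eps$ with advantage $1/5$.
Let $\Cc\subset\Pc$ be nonempty, closed, and convex, and let $\beta\in(0,1)$. There
is an estimator $\widehat p$ that takes finitely many values, all in $\Cc$, uses a
sample of size at most
\[
    C\beta^{-2}(a+m)\bigl(1+m\rad(\Cc)\bigr),
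\]
and satisfies $\Pr_p(d(p,\widehat p)\geq\eps)\leq\beta$ for every $p\in\Cc$.
\end{proposition}

\noindent The estimator is the procedure above after a discretization, which
removes the need for $q\mapsto\phi_q$ to be measurable. Both results of this
section are proved in Appendix~\ref{app:learning}.

\section{Sample complexity bounds}\label{sec:bounds}

Proposition~\ref{prop:learner} charges for the information radius of the whole set
$\Cc$. The sharp dependence on $\eps$ is obtained by first confining the truth to
a small set. The proofs for this section are in Appendix~\ref{app:bounds}.

\subsection{The Gaussian sequence model}\label{subsec:gaussian}

\begin{theorem}[Square-root law for convex sets of means]\label{thm:gaussian}
For every $\kappa>1$ there is a constant $C_\kappa$ such that the following hold
for every compact convex set $\Pc\subset\ell_2$ and every $\eps>0$.
\begin{enumerate}
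\item $\nmse(\kappa\eps)\leq C_\kappa\,\eps^2\,\Tc(\eps)
\leq C_\kappa\,\eps^2\,\ngof(\eps)^2$.
\item If $\Pc=-\Pc$, then
$\nmse(2\kappa\eps)\leq C_\kappa\,\eps^2\,\ngof^0(\eps)^2$.
\end{enumerate}
\end{theorem}

\noindent Euclidean balls attain both bounds up to constants. Part~2, at radius
$\eps/\sqrt2$ and with $\kappa=\sqrt{3/2}$, gives
\[
    \ngof^0(\eps/\sqrt2)^2\geq c\,\frac{\nmse(\sqrt3\,\eps)}{\eps^2}.
\]
This is the inequality of \citet[Corollary~2]{Jia2025}, with the logarithmic
factor removed and with central symmetry in place of orthosymmetry.\footnote{In
finite dimension, \citet[Theorem~3.1]{Jia2025} obtain their logarithmic bound with
the smaller ratio $\sqrt2$ between the two radii. Part~2 requires a ratio above
$2$.} Part~1 shows that the circular cone is a counterexample only because the
null is fixed at its apex. With $\kappa=\sqrt2$, Part~1 also shows that every
feasible pair for likelihood-free testing satisfies
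\[
    n\geq c\,\frac{\sqrt{\nmse(\sqrt2\,\eps)}}{\eps},
    \qquad
    mn\geq c\,\frac{\nmse(\sqrt2\,\eps)}{\eps^2}.
\]
These are the bounds of \citet[Theorem~4.1]{Jia2025}, without the logarithm and
without any symmetry. The theorem further gives a lower bound for testing in terms
of metric entropy alone.

\begin{corollary}[Entropy bound]\label{cor:entropy}
If a compact convex set $\Pc\subset\ell_2$ contains $M\geq16$ points whose mutual
distances lie in $(8\eps,K\eps]$, then
$\ngof(\eps)\geq c\sqrt{\log M}/(K\eps^2)$.
\end{corollary}

\noindent Convexity cannot be dropped. If $\Pc$ consists of $M$ orthogonal vectors
of length $10\eps$, then each null can be tested along its own direction with
$\lceil C/\eps^2\rceil$ observations, however large $M$ is.

\subsection{Classes of densities}\label{subsec:density}

\begin{theorem}[Square-root law for convex classes of densities]
\label{thm:density}
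In the density model, the following hold for every $\eps>0$, with estimators that
take values in $\Pc$.
\begin{enumerate}
\item For every loss $d$, $\ \nest(\eps)\leq C\rad(\Pc)\,\Tc(\eps)$.
\item If $d$ is an integral probability metric, then
$\nest(\eps)\leq C\,R(C\eps)\,\Tc(\eps)$.
\end{enumerate}
\end{theorem}

\noindent The accuracy $\eps$ is the same on both sides, and the constants do not
depend on $B$. In Example~\ref{ex:regression}, Part~1 gives
$\nest(\eps)\leq C\ngof(\eps)^2$ under any loss. Bounding the local radius in
Part~2 gives two further cases.

\begin{corollary}[$L^2$ distance and total variation]\label{cor:cases}
In the density model:
\begin{enumerate}
\item If $d$ is the $L^2(\mu)$ distance and every $p\in\Pc$ satisfies
$p\geq b_0>0$, then $\nest(\eps)\leq Cb_0^{-1}\eps^2\,\Tc(\eps)$.
\item If $d=\TV$ and $\Xc$ has $D\geq2$ points, then
$\nest(\eps)\leq C\eps\,\Tc(\eps)\log D$.
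\end{enumerate}
\end{corollary}

\noindent An estimator of accuracy $\eps$ always yields tests at radius $3\eps$.
Part~2 therefore implies that closed convex classes of distributions on
$\{0,1\}^s$ can be learned from $\mathrm{poly}(s,1/\eps)$ observations if and only
if they can be tested from $\mathrm{poly}(s,1/\eps)$ observations.

\subsection{Sharpness on finite domains}\label{subsec:sharp}

The total variation bound has $\eps\log D$ where \eqref{eq:law} has $\eps^2$. The
next result shows that this is necessary, even when the estimator is allowed a
much larger error than the test.

\begin{theorem}[Convex classes with the largest gap]\label{thm:lower}
Let $K\geq1$ and $0<\eps\leq1/(17K)$, and let $k\geq1$ and $D\geq16k^4$ be
integers. There is a closed convex class of distributions on $D$ points for which,
in total variation,
\[
    \ngof(\eps)\leq CK^4\,\frac k\eps,
    \qquad
    \nest(K\eps)\geq\frac cK\cdot\frac{k^2\log D}{\eps}.
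\]
The lower bound also applies to estimators with values outside the class.
\end{theorem}

\noindent In the construction, a rare observation reveals a whole row or column of
a hidden array of signs. Rows and columns cross often enough to check a proposed
array long before they cover it. Taking $k=1$ shows that, for convex classes, no
function of $\ngof(\eps)$, $\eps$, and $K$ can bound $\nest(K\eps)$. Taking $K=1$
identifies the worst case.

\begin{corollary}[Exact order of the worst case]\label{cor:exact}
Let $\eps\leq1/17$, $n\geq C/\eps$, and $D\geq16(\eps n)^4$. Among closed convex
classes on $D$ points with $\ngof(\eps)\leq n$ in total variation, the largest
value of $\nest(\eps)$ lies between $c\,\eps n^2\log D$ and $C\eps n^2\log D$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

A test that rejects a candidate also indicates how to improve it, and in a convex
model these improvements accumulate. For Gaussian means, it follows that no convex
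set gives testing a larger advantage over estimation than a Euclidean ball does,
up to constants. For discrete distributions, the largest advantage is again
quadratic, with an additional factor of $\log D$ that some classes attain.

Two questions remain. Our localization uses the homogeneity of the loss, so for
the Hellinger distance on classes that are not bounded below we obtain only the
global bound in Part~1 of Theorem~\ref{thm:density}. Also, the results concern
sample size alone. The procedure needs conditional expectations of the tests and
projections onto the class, and we have not studied the cost of computing them.

\appendix
\begin{center}
{\Large\textbf{Appendix}}
\end{center}

\section{Technical preliminaries}\label{app:prelims}

\subsection{Projections}

In the Gaussian model, $\Pi_\Cc$ is the Euclidean projection, and
\eqref{eq:projection} follows because it is nonexpansive and fixes $\Cc$. In the
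density model, \eqref{eq:projection} follows from the next result.

\begin{theorem}[{\citealp[Theorems~2.1 and~2.2]{Csiszar1975}}]\label{thm:csiszar}
Let $\Cc$ be a convex set of probability measures that is closed in total
variation, and let $s$ be a probability measure with $\KL(q\|s)<\infty$ for some
$q\in\Cc$. Then $\KL(\cdot\|s)$ has a unique minimizer $\Pi_\Cc s$ over $\Cc$, and
\[
    \KL(p\|s)\geq\KL(p\|\Pi_\Cc s)+\KL(\Pi_\Cc s\|s)\qquad\text{for all }p\in\Cc.
\]
\end{theorem}

\subsection{Confidence amplification}

The following selection rule is standard; see \citet{Hsu2016}.

\begin{lemma}[Selection]\label{lem:median}
Let $d$ be a pseudometric. Suppose that $k$ independent estimates are each within
distance $r$ of $p$ with probability at least $3/4$. Select the first estimate that
is within $2r$ of more than half of the estimates, or the first estimate if there
is none. With probability at least $1-\exp(-k/8)$, the selected estimate is within
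$3r$ of $p$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, more than half of the estimates are within $r$ of $p$
with the stated probability. On this event, each of them qualifies for selection,
and any estimate that qualifies is within $2r$ of one of them.
\end{proof}

\section{Proofs for Section~\ref{sec:framework}}\label{app:framework}

\begin{proof}[Proof of Lemma~\ref{lem:auditor}]
Goodness-of-fit tests on $n$ observations form a $(0,n)$-auditor with advantage
$1/2$. It remains to treat a feasible pair $(n,m)$ with test $\psi$.

If $m\leq n$, set $\phi_q(x,z)=\E_{Y\sim q^n}\psi(x,Y,z)$. This is an
$(n,m)$-auditor with advantage $1/2$, and $(n+m)m\leq2nm$.

If $m>n$, let $Y\sim q^n$ and $Y'\sim q^m$ be independent, and for a sample $z$ of
size $n$ set
\[
    \phi_q(z)=\tfrac12\,\E\bigl[1-\psi(z,Y,Y')+\psi(Y,z,Y')\bigr].
\]
When $z\sim q^n$, the two terms in $\psi$ have the same mean, so
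$\E\phi_q=1/2$. When $z\sim p^n$ and $d(p,q)=d(q,p)\geq\eps$, their means are at
most $1/4$ and at least $3/4$, respectively, so $\E\phi_q\geq3/4$. This is a
$(0,n)$-auditor with advantage $1/4$, and $n^2=n\min\{n,m\}$.
\end{proof}

\section{Proofs for Section~\ref{sec:learning}}\label{app:learning}

\begin{proof}[Proof of Lemma~\ref{lem:onestep}]
\emph{Density model.} Each $h_j$ takes values in $[\frac12,\frac32]$, and
integrating its last argument against $q$ gives $h_{j-1}$. Hence $s_j$ is a
density with $q/3\leq s_j\leq3q$, and
\[
    \KL(p\|s_j)=\KL(p\|q)-\int p(x)
    \log\frac{h_j(Z_1,\ldots,Z_{j-1},x)}{h_{j-1}(Z_1,\ldots,Z_{j-1})}\,d\mu(x).
\]
Since $Z_j$ has density $p$ and is independent of the earlier observations,
\[
    \E\,\KL(p\|s_j)=\KL(p\|q)-\E\log h_j(Z_1,\ldots,Z_j)
    +\E\log h_{j-1}(Z_1,\ldots,Z_{j-1}).
\]
The sum over $j$ telescopes to $m\KL(p\|q)-\E\log e(Z)$. Convexity of
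$\KL(p\|\cdot)$ gives the claim.

\emph{Gaussian model.} Put $v=p-q$ and $W_u=Z_u-uq=uv+B_u$. On
$[0,m)\times\R^D$, the function $h$ is smooth, takes values in
$[\frac12,\frac32]$, and solves the backward heat equation, with $h(0,0)=1$.
Gaussian integration by parts gives
\[
    \nabla_wh(u,w)
    =(m-u)^{-1/2}\,\E\bigl[\bigl(e(mq+w+\sqrt{m-u}\,G)-1\bigr)G\bigr].
\]
The expectation has norm at most $1/2$, so $\|V_u\|\leq(m-u)^{-1/2}$. In
particular, the integral in \eqref{eq:update_gaussian} converges absolutely. By
It\^o's formula,
\[
    d\log h(u,W_u)=\langle V_u,dB_u\rangle
    +\bigl(\langle V_u,v\rangle-\tfrac12\|V_u\|^2\bigr)\,du.
\]
For $u'<m$, the process $V$ is bounded on $[0,u']$, so the stochastic integral has
mean zero. Completing the square gives
\begin{equation}\label{eq:ito}
    \E\int_0^{u'}\tfrac12\|v-V_u\|^2\,du
    =\tfrac{u'}2\|v\|^2-\E\log h(u',W_{u'}).
\end{equation}
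If $p=q$, then $h(u,W_u)$ is the conditional expectation of $e(Z_m)$ given the
path up to time $u$, so it converges almost surely to $e(Z_m)$ as $u\uparrow m$.
The laws of the path under $p$ and $q$ are equivalent by the Cameron--Martin
theorem, so this convergence holds for every $p$. Let $u'\uparrow m$ in
\eqref{eq:ito}, using monotone convergence on the left and bounded convergence on
the right. Jensen's inequality then gives
\[
    \E\,\tfrac12\|p-U(q,e;Z)\|^2
    \leq\frac1m\,\E\int_0^m\tfrac12\|v-V_u\|^2\,du
    =\tfrac12\|v\|^2-\frac1m\,\E\log e(Z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:learner}]
\emph{Step 1: parameters.} Set
\[
    R_0=\rad(\Cc)+\frac1m,\qquad
    \eta=\frac\beta{144},\qquad
    T=\Bigl\lceil\frac{mR_0}{2\eta^2}\Bigr\rceil.
\]
The procedure uses a sample of size $2(a+m)T$, which satisfies the stated bound.
Choose $s$ with $\sup_{p\in\Cc}\KL(p\|s)\leq R_0$, and let $q_1=\Pi_\Cc s$. By
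\eqref{eq:projection}, $\KL(p\|q_1)\leq R_0$ for all $p\in\Cc$.

\emph{Step 2: discretization.} Consider first the density model. Finite unions of
rectangles form an algebra that generates the product $\sigma$-algebra. Hence each
$\phi_q$ is within $B^{-(a+m)}/40$, in $L^1(\mu^{a+m})$, of a test that depends on
each observation only through its cell in some finite partition of $\Xc$. We
replace $\phi_q$ by this test. Each expectation in the definition of $\Delta$
changes by at most $1/40$, and by choosing the approximation twice as finely we
make it change by at most $1/80$. The advantage then remains at least
$\frac15-\frac1{40}>\frac16$. Given $q_t$, the update now depends on the data only
through finitely many cells. By induction, every $q_t$ is a measurable function of
the data with finitely many values. The projections exist by
Theorem~\ref{thm:csiszar}, because $q_t\in\Cc$ and $U(q_t,e_t;Z)\geq q_t/3$.

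In the Gaussian model, fix a finite $\xi$-net of the compact set $\Cc$, contained
in $\Cc$, with $\xi\diam(\Cc)\leq\eta^2/m$. After each projection, move to a
nearest point of the net, breaking ties in a fixed order. For $p\in\Cc$, this
increases $\KL(p\|\cdot)$ by at most $\eta^2/m$. Again every $q_t$ is measurable
and takes finitely many values.

\emph{Step 3: progress in one round.} Fix $p\in\Cc$, condition on the first $t-1$
rounds, and write $\Delta_t=\Delta(p,q_t)$. We have $|g_t|\leq1$ and
$\E_{z\sim q_t^m}g_t(x,z)=0$ for every $x$. Thus, for every value of $(X',Z',X)$,
the function $e_t$ in \eqref{eq:bet} is a bet against $q_t$. The variables
$g_t(X',Z')$ and $g_t(X,Z)$ are independent, and each has mean $\Delta_t$. Since
$\log(1+y)\geq y-y^2$ for $|y|\leq1/2$,
\[
    \E\log e_t(Z)\geq\eta\Delta_t^2-\eta^2.
\]
Apply Lemma~\ref{lem:onestep} conditionally on $(X',Z',X)$, then
\eqref{eq:projection}, and add the rounding error from Step~2. Removing the
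conditioning gives
\begin{equation}\label{eq:descent}
    \E\,\KL(p\|q_{t+1})\leq\E\,\KL(p\|q_t)
    -\frac\eta m\bigl(\E\Delta_t^2-2\eta\bigr).
\end{equation}
By induction, all of these divergences are finite.

\emph{Step 4: summation.} Summing \eqref{eq:descent} over $t$ and using
$\KL\geq0$, we obtain
\[
    \frac1T\sum_{t=1}^T\E\Delta_t^2\leq2\eta+\frac{mR_0}{\eta T}\leq4\eta.
\]
If $d(p,q_t)\geq\eps$, then $\Delta_t^2\geq1/36$. A uniformly chosen iterate
therefore satisfies $\Pr_p(d(p,\widehat p)\geq\eps)\leq144\eta=\beta$.
\end{proof}

\section{Proofs for Section~\ref{sec:bounds}}\label{app:bounds}

\subsection{The Gaussian sequence model}

\begin{lemma}[Rescaling]\label{lem:rescale}
In the Gaussian model, let $\lambda\geq1$. An $(a,m)$-auditor at radius $\eps$
yields an $(a/\lambda^2,m/\lambda^2)$-auditor at radius $\lambda\eps$ with the same
advantage.
\end{lemma}

\begin{proof}
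Fix $q\in\Pc$. If $Y$ is a sample of size $u/\lambda^2$ from $p$, then
$uq+\lambda(Y-uq/\lambda^2)$ is a sample of size $u$ from $p'=q+(p-q)/\lambda$.
The point $p'$ lies in $\Pc$ by convexity, and $\|p'-q\|=\|p-q\|/\lambda$. In
particular, $p'=q$ when $p=q$. Apply $\phi_q$ after transforming its two arguments
in this way.
\end{proof}

\begin{proposition}[Mean squared error from an auditor]\label{prop:mse}
In the Gaussian model, suppose that there is an $(a,m)$-auditor at radius $\eps$
with advantage $1/4$ and $m\geq1/4$. Then
$\nmse(\kappa\eps)\leq C_\kappa(a+m)m\eps^2$ for every $\kappa>1$.
\end{proposition}

\begin{proof}
If $\diam(\Pc)<\eps$, no observations are needed. Otherwise, by compactness and
convexity, $\Pc$ contains two points $p,q$ at distance exactly $\eps$. Pinsker's
inequality gives
$\frac14\leq\Delta(p,q)\leq\TV(p^m,q^m)\leq\frac12\sqrt m\,\eps$, so
\begin{equation}\label{eq:meps}
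    m\eps^2\geq\tfrac14.
\end{equation}
In particular $(a+m)m\eps^2\geq1/16$, and rounding the final sample size up to an
integer affects only the constant. Put
$\beta=\min\{\frac14,(\kappa^2-1)/114\}$.

\emph{Step 1: reduction to finite dimension.} Let $\pi_D$ retain the first $D$
coordinates. By compactness, $\tau_D=\sup_{p\in\Pc}\|p-\pi_Dp\|$ tends to zero.
Choose $D$ so that $\tau_D^2\leq\beta\eps^2$ and $\sqrt{a+m}\,\tau_D\leq1/20$.

For each point of $\pi_D\Pc$, choose a preimage $q\in\Pc$. Define a test at that
point by filling the remaining coordinates of the data with centered noise,
applying $\phi_q$, and averaging over this noise. Points of $\pi_D\Pc$ at distance
at least $\eps$ have preimages at distance at least $\eps$. By Pinsker's
inequality, the filling changes each expectation in the definition of $\Delta$ by
at most $\frac12\sqrt{a+m}\,\tau_D$. Thus $\pi_D\Pc$ has an $(a,m)$-auditor at
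radius $\eps$ with advantage $1/5$. The omitted coordinates add at most
$\beta\eps^2$ to the squared error. It therefore suffices to attain risk
$(1+113\beta)\eps^2$ in a finite-dimensional model with such an auditor, and we
now write $\Pc$ for this model.

\emph{Step 2: successive localization.} Let $r_j=3^j\eps$, choose $J\geq1$ with
$r_J\geq\diam(\Pc)$, and fix any $\widehat p_J\in\Pc$. For $j=J-1,\ldots,0$, we use
fresh data to construct an estimate $\widehat p_j$ with finitely many values in
\[
    \Cc_j=\{p\in\Pc:\|p-\widehat p_{j+1}\|\leq r_{j+1}\}.
\]
This set is nonempty, closed, and convex, with $\rad(\Cc_j)\leq r_{j+1}^2/2$. The
construction will ensure that, conditionally on the earlier stages,
\begin{equation}\label{eq:stage}
    \Pr\nolimits_p\bigl(\|\widehat p_j-p\|>r_j\bigr)\leq\beta\,18^{-j}
    \qquad\text{whenever }p\in\Cc_j.
\end{equation}

For $j\geq1$, Lemma~\ref{lem:rescale} with $\lambda=3^{j-1}$ gives an auditor at
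radius $r_{j-1}$. Apply Proposition~\ref{prop:learner} to this auditor and
$\Cc_j$, with failure probability $1/4$. By \eqref{eq:meps}, one run uses a sample
of size at most
\[
    C\,9^{1-j}(a+m)\bigl(1+9^{1-j}m\,r_{j+1}^2/2\bigr)
    \leq C\,9^{-j}(a+m)m\eps^2.
\]
Make $k_j=\lceil8\log(18^j/\beta)\rceil$ independent runs and apply
Lemma~\ref{lem:median}. Since $3r_{j-1}=r_j$, this gives \eqref{eq:stage}. For
$j=0$, apply Proposition~\ref{prop:learner} once, with the original auditor and
failure probability $\beta$. The total sample size is at most
\[
    C(a+m)m\eps^2\Bigl(\beta^{-2}+\sum_{j\geq1}k_j9^{-j}\Bigr)
    \leq C_\kappa(a+m)m\eps^2,
\]
which depends on neither $J$ nor $D$.

\emph{Step 3: risk.} Let $F_j$ be the event that $j$ is the largest index with
$\|\widehat p_j-p\|>r_j$. The event $F_J$ is empty. For $j<J$, on $F_j$ we have
$p\in\Cc_j$, so $\Pr_p(F_j)\leq\beta18^{-j}$ by \eqref{eq:stage}. Since
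$\widehat p_i\in\Cc_i$ for all $i$, on $F_j$ we also have
\[
    \|\widehat p_0-p\|\leq r_{j+1}+\sum_{i=0}^jr_{i+1}
    \leq\tfrac{15}2\,3^j\eps.
\]
If no $F_j$ occurs, the error is at most $\eps$. Therefore
\[
    \E_p\|\widehat p_0-p\|^2
    \leq\eps^2+\tfrac{225}4\,\beta\eps^2\sum_{j\geq0}2^{-j}
    \leq(1+113\beta)\eps^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
\emph{1.} Combine Lemma~\ref{lem:auditor} with Proposition~\ref{prop:mse}.

\emph{2.} Let $n=\ngof^0(\eps)$, and let $\phi_0$ be the corresponding test. If
$Z$ is a sample of size $n/4$ from $p$, then $2(Z-nq/4)$ is a sample of size $n$
from $(p-q)/2$. For $p,q\in\Pc$, this point lies in $\Pc$ by symmetry and
convexity. Hence $\phi_q(z)=\phi_0(2(z-nq/4))$ defines a $(0,n/4)$-auditor at
radius $2\eps$ with advantage $1/2$. Apply Proposition~\ref{prop:mse} at this
radius.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
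Let $N=\nmse(2\eps)$. By Markov's inequality, the corresponding estimator is
within $4\eps$ of the truth with probability at least $3/4$. It therefore
identifies each of the $M$ points with this probability. Fano's inequality gives
\[
    \tfrac12NK^2\eps^2\geq\tfrac34\log M-\log2\geq\tfrac12\log M.
\]
Now apply Part~1 of Theorem~\ref{thm:gaussian} with $\kappa=2$.
\end{proof}

\subsection{Classes of densities}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
If no pair in $\Pc$ has loss at least $\eps$, then $\nest(\eps)=0$. Assume that
such a pair exists, and take the auditor of Lemma~\ref{lem:auditor}. If
$d(p,q)\geq\eps$, then for every density $s$, the triangle inequality and
Pinsker's inequality give
\[
    \tfrac14\leq\TV(p^m,q^m)\leq\sqrt{2m\max\{\KL(p\|s),\KL(q\|s)\}}.
\]
Consequently,
\begin{equation}\label{eq:pair}
    m\rad(\{p,q\})\geq\tfrac1{32}\qquad\text{whenever }d(p,q)\geq\eps.
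\end{equation}

\emph{1.} Apply Proposition~\ref{prop:learner} with $\Cc=\Pc$ and $\beta=1/4$. By
\eqref{eq:pair}, the sample size is at most
$C(a+m)m\rad(\Pc)\leq C\rad(\Pc)\Tc(\eps)$.

\emph{2.} Let $N$ be the least sample size of an estimator that takes finitely
many values, all in $\Pc$, and satisfies $\Pr_p(d(p,\widehat p)>\eps)\leq1/4$ for
all $p\in\Pc$. Then $\nest(\eps)\leq N$, and $N$ is finite by the proof of Part~1,
because $\rad(\Pc)\leq\log B$. We may assume $N\geq1$. We use an estimator that
attains $N$ to construct another one, and then compare their sample sizes.

\emph{Step 1: a coarse estimate from half the data.} Fix $p_0\in\Pc$, let
$t=1/768$, and write $\widetilde p=(1-t)p_0+tp$, which lies in $\Pc$. An
observation from $\widetilde p$ can be simulated by taking a real observation with
probability $t$ and drawing from $p_0$ otherwise. Simulate $24N$ observations in
this way, run the estimator $24$ times, and apply Lemma~\ref{lem:median}. The
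result $\widehat q$ satisfies $d(\widetilde p,\widehat q)\leq3\eps$, except with
probability at most $\exp(-3)<1/16$.

The number of real observations requested has mean $24Nt$. By Markov's inequality,
it exceeds $N/2$ with probability at most $48t=1/16$. In that case we abandon the
simulation and set $\widehat q=p_0$. We have thus used at most $N/2$ real
observations, and with probability at least $7/8$ the truth lies in
\[
    \Cc=\bigl\{p'\in\Pc:d\bigl((1-t)p_0+tp',\widehat q\bigr)\leq3\eps\bigr\}.
\]

\emph{Step 2: refinement.} The set $\Cc$ has finitely many possible values. For
$f\in L^1(\mu)$, the map $p'\mapsto\int fp'\,d\mu$ is affine, and it is
$L^1$-continuous on densities bounded by $B$. Hence $\Cc$ is closed and convex.
Mixing with $p_0$ multiplies $d$ by $t$, so $\diam_d(\Cc)\leq6\eps/t=4608\eps$.

Apply Proposition~\ref{prop:learner} to $\Cc$ with $\beta=1/8$, using fresh data,
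and return $p_0$ if $\Cc$ is empty. The resulting estimator takes finitely many
values in $\Pc$ and fails with probability at most $1/4$. By the minimality of
$N$,
\[
    N\leq\frac N2+C(a+m)\bigl(1+mR(4608\eps)\bigr).
\]
By convexity, $\Pc$ contains a pair at distance exactly $\eps$. So \eqref{eq:pair}
gives $mR(4608\eps)\geq1/32$. Since $N$ is finite, we conclude that
\[
    N\leq C(a+m)m\,R(4608\eps)\leq C\,R(4608\eps)\,\Tc(\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
Let $\Cc\subset\Pc$ have diameter at most $r$, where $r>0$. Fix $q\in\Cc$, and let
$p\in\Cc$. By Theorem~\ref{thm:density}, it suffices to bound $R(r)$.

\emph{1.} We have $\KL(p\|q)\leq\int(p-q)^2/q\,d\mu\leq r^2/b_0$, so
$R(r)\leq r^2/b_0$.

\emph{2.} Regard $p$ and $q$ as probability vectors. Put $w=q+r/D$ and
$s=w/(1+r)$, so that $s$ is a probability vector. Since $p(x)\leq q(x)+r$, we have
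$p(x)/w(x)\leq D$. For $y\geq1$, the inequality $\log y\leq y-1$ is equivalent to
$y\log y\leq(y-1)(1+\log y)$. Dropping the terms with $p(x)\leq w(x)$ gives
\begin{align*}
    \KL(p\|s)&=\log(1+r)+\sum_xp(x)\log\frac{p(x)}{w(x)}\\
    &\leq r+(1+\log D)\sum_x\bigl(p(x)-w(x)\bigr)_+\leq r(2+\log D).
\end{align*}
Hence $R(r)\leq r(2+\log D)$.
\end{proof}

\subsection{Sharpness on finite domains}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the class.} Let $b=\lfloor\frac14\log_2D\rfloor$, so that $b\geq1$
and $b\geq\frac18\log_2D$. Let $I=[k^2]\times[b]\times[b]$ and $L=|I|=k^2b^2$. We
regard $I$ as $k^2$ square sheets, with $k^2b$ rows and $k^2b$ columns in total. A
row and a column meet in exactly one entry if they belong to the same sheet, and
they are disjoint otherwise.

Put $\alpha=16K\eps$. For $\sigma\in\{-1,1\}^I$, let $p_\sigma$ be the law of an
observation of one of four distinguishable types:
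\begin{itemize}
\item with probability $\alpha$, a uniform entry $i\in I$ together with
$\sigma_i$;
\item with probability $\eps/4$, a uniform row together with its $b$ signs;
\item with probability $\eps/4$, a uniform column together with its $b$ signs;
\item otherwise, a blank symbol.
\end{itemize}
This is well defined because $\alpha+\eps/2\leq1$. The number of symbols is
\[
    1+2L+2k^2b\,2^b\leq4k^2b\,2^b\leq4k^24^b\leq4k^2\sqrt D\leq D,
\]
and we add unused symbols to reach $D$. Let $\Pc$ be the convex hull of the
$p_\sigma$.

Each $p\in\Pc$ is a mixture with some mixing law on $\sigma$, and each observation
from $p$ uses a fresh $\sigma$ from this law. The mean $v=\E\sigma\in[-1,1]^I$ is
determined by $p$, since the symbol $(i,\pm1)$ has probability
$\alpha(1\pm v_i)/(2L)$. If $p$ and $q$ have means $v$ and $v^0$, then
\[
    \TV(p,q)\leq\frac\alpha{2L}\|v-v^0\|_1+\frac\eps2.
\]
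By the Cauchy--Schwarz inequality, $\TV(p,q)\geq\eps$ therefore implies
\begin{equation}\label{eq:rho}
    \rho:=\frac1L\|v-v^0\|_2^2\geq\rho_0:=\frac1{(16K)^2}.
\end{equation}

\emph{Step 2: testing.} Fix the null $q$, with mean $v^0$, and let the data come
from $p\in\Pc$. Consider a row observation with signs taken from $\sigma$ and an
independent column observation with signs taken from $\sigma'$. Define
\[
    H=k^2(\sigma_i-v^0_i)(\sigma'_i-v^0_i)
\]
if they meet at the entry $i$, and $H=0$ if they do not meet. Each entry is the
meeting point with probability $(k^2b)^{-2}=1/(k^2L)$. The two positions and the
two sign arrays are mutually independent, so $\E H=\rho$. Given either
observation, the probability of meeting is $k^{-2}$, and $|H|\leq4k^2$. Hence
$\E H^2\leq16k^2$, and the conditional mean of $H$ given either observation is at
most $4$ in absolute value.

Let $\overline H$ be the average of $H$ over all pairs formed from $M$ row
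observations and $M$ column observations. Two such pairs are independent unless
they share an observation. If they share exactly one, their covariance is at most
$16$. Thus
\[
    \operatorname{Var}(\overline H)\leq\frac{16k^2}{M^2}+\frac{32}M.
\]
Take $M=\lceil Ak\rceil$ with $A=1536/\rho_0^2$, so that the variance is at most
$48/A=\rho_0^2/32$. Reject the null when $\overline H\geq\rho_0/2$. By
\eqref{eq:rho} and Chebyshev's inequality, each kind of error has probability at
most $1/8$.

The expected number of observations needed to collect $M$ rows is $4M/\eps$, and
the same holds for columns. By Markov's inequality, $\lceil64M/\eps\rceil$
observations supply both, except with probability at most $1/8$. Conditionally on
the types, the first $M$ rows and the first $M$ columns are independent with the
laws used above. Hence $\ngof(\eps)\leq\lceil64M/\eps\rceil\leq CK^4k/\eps$.

\emph{Step 3: estimation.} Draw $\sigma$ uniformly once, and then draw
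$N\leq k^2b/(136K\eps)$ observations from $p_\sigma$. The expected number of
entries revealed is at most
\[
    N(\alpha+\eps b/2)\leq17NK\eps b\leq L/8.
\]
With probability at least $3/4$, therefore, at least $L/2$ entries remain
unrevealed. Given the data, their signs are independent and uniform.

Let $\widehat p$ be any estimator. Let $\widehat\sigma_i$ be the sign $y$ that
maximizes $\widehat p(i,y)$, with ties broken in favor of $+1$. By the symmetry of
the binomial law, $\widehat\sigma$ is wrong on at least half of the unrevealed
entries with conditional probability at least $1/2$. So it is wrong on at least
$L/4$ entries with probability at least $3/8$. At each wrong entry,
$\widehat p(i,-\sigma_i)\geq\widehat p(i,\sigma_i)$, and hence
\[
    \Bigl|\widehat p(i,\sigma_i)-\frac\alpha L\Bigr|
    +\bigl|\widehat p(i,-\sigma_i)\bigr|\geq\frac\alpha L.
\]
It follows that $\TV(p_\sigma,\widehat p)\geq\alpha/8=2K\eps$ with probability at
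least $3/8$. Some fixed $\sigma$ then has failure probability above $1/4$, which
proves
\[
    \nest(K\eps)>\frac{k^2b}{136K\eps}\geq\frac{k^2\log_2D}{1088K\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The upper bound is Part~2 of Corollary~\ref{cor:cases}. Let $C_0\geq1$ be the
constant in the testing bound of Theorem~\ref{thm:lower}, and suppose that
$n\geq C_0/\eps$. Apply that theorem with $K=1$ and
$k=\lfloor\eps n/C_0\rfloor$. Since $\eps n/(2C_0)\leq k\leq\eps n$, its
hypotheses hold, and the resulting class has $\ngof(\eps)\leq n$ and
$\nest(\eps)\geq c\,\eps n^2\log D$.
\end{proof}

\end{document}
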